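# WEAKLY NP-HARD STABLE SET PROBLEMS ON HEREDITARY CLASSES OF GRAPHS

Claude

*Autonomous unpublished manuscript*

We construct a class of graphs, closed under taking induced subgraphs and under duplicating vertices, for which the stable set problem is solvable in polynomial time while the weighted stable set problem, with weights in binary, is *NP*-hard. On this class the weighted problem has a pseudo-polynomial algorithm and a fully polynomial approximation scheme. For the complementary graphs the clique number is computable in polynomial time, but the unweighted fractional stability number is *NP*-hard to compute, although it too has a fully polynomial approximation scheme. A second class separates the cardinality and the weighted version of the clique cover problem in the same way.

## 1. Introduction and notation

Vertex weights can be removed from a stable set problem by duplication. If $G_w$ arises from $G$ by replacing every vertex $v$ by $w_v$ pairwise nonadjacent copies, then the largest weight of a stable set of $G$ is the stability number of $G_w$. Grötschel, Lovász and Schrijver [7] use $G_w$ to define the weighted Lovász number. After their formula (4.19) they observe that this graph is too large to be constructed when the weights are written in binary, and they avoid it by means of a semidefinite formula. This settles the matter for perfect graphs. We ask whether the obstacle can always be avoided.

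**(1.1) Question.** Let a class of graphs be closed under taking induced subgraphs and under the operation $G\mapsto G_w$. If the stable set problem is polynomially solvable for this class, must the weighted stable set problem be polynomially solvable too?

We shall see that the answer is no, unless $P=NP$. On a suitable class the weighted problem behaves like the knapsack problem: it is *NP*-hard, but solvable in time polynomial in the size of the graph and the sum of the weights.

The example also bears on Proposition (3.3) of [7], by which the weighted clique problem and the weighted fractional stable set problem are polynomially solvable for exactly the same classes of graphs. Unless $P=NP$, this equivalence fails for the cardinality versions, even for classes as in (1.1). For general graphs the fractional stability number is known to be *NP*-hard, by [6] in the weighted case and by Lund and Yannakakis [9] in the unweighted case. The latter proof produces an approximation gap. Our class has a fully polynomial approximation scheme, so a different argument is needed.

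Without closure conditions it is trivial to separate the two versions of the stable set problem: attach a pendant vertex to every vertex. We know of no earlier separation for a class closed under induced subgraphs, even if duplication is not required. The closest work is that of Bonnet and Chang. In [3] they use rounding and the graphs $G_w$ to pass from cardinality to weights for approximation schemes. In [2] they prove that the cardinality problem stays *NP*-hard when the $5\times5$ grid is excluded as an induced minor. That theorem prompted the shape of our graphs, and we claim no novelty for tying many rows together by complete bipartite graphs. The point of our construction is a pendant vertex in each cell, which makes every binary choice that is remembered use up a separate range of weights.

Section 2 defines the graphs. The algorithm is given in Section 3 and the hardness proof in Section 4. Section 5 treats the fractional stability number, and Section 6 the clique cover and coloring problems.

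Graphs are finite and simple, and $\bar G$ is the complement of $G$. We write $N(v)$ for the set of neighbors of $v$, and $N[B]$ for the set $B$ together with all its neighbors. Weights are nonnegative integers, and $w(V)$ is their sum. As in [7], $\alpha_w$, $\omega_w$ and $\rho_w$ are the weighted stability, clique and clique cover numbers. The last of these is the least number of cliques, repetitions allowed, that cover every vertex $v$ at least $w_v$ times. The convex hull of the incidence vectors of the stable sets is $P(G)$, and
$$\alpha_w^*(G):=\max\Big\{w^Tx \;\Big|\; x\ge0,\ \sum_{v\in C}x_v\le1\text{ for all cliques }C\Big\}$$
is the weighted fractional stability number. The subscript is omitted when all weights are one.

A class is *hereditary* if it is closed under taking induced subgraphs. Two vertices, adjacent or not, are *twins* if they have the same neighbors among the remaining vertices. An algorithm is *pseudo-polynomial* if its running time is polynomial in $|V|$ and $w(V)$. An approximation scheme is *fully polynomial* if it achieves relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

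We shall often use the familiar rule for a vertex $v$ with a single neighbor $u$:
$$\alpha_w(G)=w_v+\alpha_{w'}(G-v),\qquad w'_u=\max\{0,w_u-w_v\}, \tag{1.2}$$
where all other weights are unchanged. An isolated vertex is removed in the same way, without changing any weight. In a rooted weighted tree define the *gains* recursively by
$$\gamma(v):=\max\Big\{0,\ w_v-\sum_{c\text{ child of }v}\gamma(c)\Big\}. \tag{1.3}$$
If (1.2) is applied from the leaves upwards, every vertex other than the root contributes its gain, and the root is left with its gain as its weight.

## 2. The graphs $H(k,m)$

Let $k,m\ge1$. The graph $H(k,m)$ has $2m$ *rows*. Row $j$ consists of a vertex $p_{0j}$ and vertices $a_{ij},b_{ij},s_{ij},p_{ij}$ for $i=1,\dots,k$. There are three kinds of edges.

(2.1) For all $i,j$, the edges of the two paths $p_{i-1,j},a_{ij},p_{ij}$ and $p_{i-1,j},b_{ij},s_{ij},p_{ij}$.

(2.2) For all $i,j,j'$, including $j=j'$, the edge $a_{ij}b_{ij'}$.

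(2.3) For $e=1,\dots,m$, the edge $p_{k,2e-1}p_{k,2e}$. We call rows $2e-1$ and $2e$ a *pair*.

Let $A_i,B_i,S_i,P_i$ be the sets of all $a_{ij},b_{ij},s_{ij},p_{ij}$, respectively, with the given $i$. The complete bipartite graph on $A_i\cup B_i$ is *column* $i$. The vertices of $S_l\cup P_l$ with $l\ge i$, and of the columns $l>i$, lie *above* column $i$. All other vertices outside this column lie *below* it. No edge joins a vertex above a column to a vertex below it.

For $I\subseteq\{1,\dots,k\}$ let $H_I$ be obtained by deleting $A_i$ for $i\in I$ and $B_i$ for $i\notin I$. Then $H_I$ is a forest with one component for each pair of rows. By (2.2) every stable set of $H(k,m)$ is contained in some $H_I$, so
$$\alpha_w(H(k,m))=\max_I\alpha_w(H_I). \tag{2.4}$$
The vertex $s_{ij}$ lies on the path from $p_{i-1,j}$ to $p_{ij}$ if $i\in I$. If $i\notin I$ it is still present, as a pendant vertex at $p_{ij}$.

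Let $\mathcal G$ be the class of graphs which arise from an induced subgraph of some $H(k,m)$ by adding twins, one at a time. Suppose $G'$ arises from $G$ by adding one twin. An induced subgraph of $G'$ is isomorphic either to an induced subgraph of $G$, or to such a subgraph with one twin added. By induction $\mathcal G$ is hereditary. Both $\mathcal G$ and the class $\bar{\mathcal G}$ of complementary graphs are closed under $G\mapsto G_w$. A member of $\mathcal G$ without twins is an induced subgraph of some $H(k,m)$.

## 3. A pseudo-polynomial algorithm for the weighted stable set problem

The algorithm will sweep through the columns and record the weights that (1.2) leaves on the part of the graph not yet visited. It is not given an embedding into $H(k,m)$. We therefore begin by isolating conditions which can be checked in the graph itself.

Fix a graph $G=(V,E)$. For $R\subseteq V$ let $\partial R$ be the set of vertices of $R$ with a neighbor outside $R$. For $R'\subseteq U\subseteq V$ we say that $U$ *shrinks to* $R'$ if every component of $G[U\setminus R']$ is a tree joined to $R'$ by at most one edge. Each $v\in R'$ is then the root of a tree, formed by $v$ and the components joined to $v$. Rule (1.2) turns any weight function $u$ on $U$ into a number $c$ and a weight function $u'$ on $R'$ with
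$$\alpha_u(G[U])=c+\alpha_{u'}(G[R']), \tag{3.1}$$
where $u'(v)$ is the gain of $v$ in its tree.

**(3.2) Definition.** Let $R'\subsetneq R\subseteq V$. Let $A,B$ be disjoint subsets of $R\setminus R'$ such that every vertex of $A$ is adjacent to every vertex of $B$. We call $(R,A,B,R')$ a *step* from $R$ to $R'$ if the following hold.

(a) Both $R\setminus B$ and $R\setminus A$ shrink to $R'$. Denote the corresponding trees at $v\in R'$ by $T^0_v$ and $T^1_v$.

(b) Each of these trees contains at most one vertex of $\partial R$.

(c) If both $T_v^0$ and $T_v^1$ meet $\partial R$, then $v$ has exactly one child $s$ in $T^1_v$, this vertex $s$ is a child of $v$ and a leaf in $T^0_v$, and $v,s\notin\partial R$.

**(3.3) Lemma.** *If $G$ is isomorphic to a connected induced subgraph of some $H(k,m)$, then a sequence of steps leading from $V$ to $\emptyset$ exists and can be found in polynomial time from $G$ alone.*

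**Proof.** To prove existence, fix an embedding, and let $A_i,B_i,S_i,P_i$ now denote the parts of these sets which belong to $G$. Call column $i$ *active* if both $A_i$ and $B_i$ are nonempty. An active column is connected and is contained in $N[B_i]$. If no column is active, then $G$ is a forest and $(V,\emptyset,\emptyset,\emptyset)$ is a step.

For the last active column $i$ put $R_i:=\emptyset$. For any other active column $i$, let $i'$ be the next active column, and let $R_i$ be the component of $G-N[B_i]$ containing column $i'$. Such a set $R_i$ has three properties.

(i) It lies above column $i$.

(ii) It contains every vertex above column $i'$. Indeed, a shortest path from such a vertex to column $i'$ stays above that column until its last vertex, and so avoids $N[B_i]$.

(iii) Every edge leaving $R_i$ has the form $p_{ij}a_{ij}$ or $p_{ij}s_{ij}$ with $p_{ij}\in R_i$. Indeed, its outer end is in $N[B_i]$, but is neither in $B_i$ nor below column $i$. So it is in $A_i\cup S_i$. In particular $\partial R_i\subseteq P_i$.

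Let $i$ be active. Put $R:=R_h$ if $h$ is the preceding active column, and $R:=V$ if there is none. We claim that $(R,A_i,B_i,R_i)$ is a step.

The set $R$ contains column $i$ and everything above it, hence also $R_i$. By (i) and (ii), the set $Z:=R\setminus R_i$ meets no active column other than $i$. Thus each of $Z\setminus A_i$ and $Z\setminus B_i$ is contained in some $H_I$ and induces a forest. If $R_i=\emptyset$, the claim follows.

Otherwise $P_k\subseteq R_i$ by (ii), so every component of these two forests lies within one row. By (iii), only the edges $p_{ij}a_{ij}$ and $p_{ij}s_{ij}$ can join a component in row $j$ to $R_i$, and only if $p_{ij}\in R_i$. In $Z\setminus A_i$ the vertex $a_{ij}$ is missing. In $Z\setminus B_i$ the vertex $s_{ij}$, if present, is then a component by itself. This proves (a).

The set $\partial R$ is empty or contained in $P_h$. So it has at most one vertex in each row, which gives (b), and it is disjoint from $R_i\cup S_i$. If $T^1_v$ meets $\partial R$, then $v$ must have a child in it. Hence $v=p_{ij}$ for some $j$, and its only child is $s_{ij}$, which is a leaf of $T^0_v$. This proves (c) and the claim.

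To find a sequence of steps, let $\mathcal S$ consist of $\emptyset$ and all sets obtained from a neighborhood $N(v)$ by deleting at most two vertices. Both sides of every active column are in $\mathcal S$. Let $\mathcal R$ consist of $V$, $\emptyset$, and the vertex sets of the components of $G-N[B]$ for $B\in\mathcal S$. Both families have polynomial size. Test (3.2) for all $R,R'\in\mathcal R$ and $A,B\in\mathcal S$, and search for a path from $V$ to $\emptyset$ in the resulting digraph on $\mathcal R$. □

The sequence found need not come from an embedding. From now on we use only Definition (3.2).

Let $w$ be a weight function on $G$. A *table* for $R$ is a sequence $(c_1,u_1),\dots,(c_L,u_L)$ of integers $c_l$ and weight functions $u_l$ on $R$, such that $u_l\le w$ on $R$, $u_l=w$ on $R\setminus\partial R$, and
$$\alpha_w(G)=\max_l\big(c_l+\alpha_{u_l}(G[R])\big). \tag{3.4}$$
For $v\in R$ and an integer $t$, an index $l<L$ is a *$t$-crossing of $v$* if exactly one of $u_l(v)$ and $u_{l+1}(v)$ is at most $t$. The table has *order* $q$ if there are at most $q$ such indices for every $v$ and $t$.

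Given a step $(R,A,B,R')$ and a table for $R$, we form a new sequence. First apply (3.1) with $U=R\setminus B$ to all entries in their given order, adding the resulting constant to $c_l$. Then do the same with $U=R\setminus A$, and append this second half to the first.

**(3.5) Lemma.** *If the given table has order $q$, then the new sequence is a table for $R'$ of order $q+1$.*

**Proof.** Every stable set misses $A$ or $B$, so (3.4) is preserved. Weights do not increase. A vertex of $R'\setminus\partial R'$ is not in $\partial R$ and has no children, so it keeps its original weight. Thus we have a table.

Fix $v\in R'$ and $t$, and consider one half together with its tree at $v$. If this tree misses $\partial R$, then the new weight of $v$ is constant on that half. Otherwise the tree contains exactly one vertex $z$ of $\partial R$, and all its other weights are independent of $l$. By (1.3) the new weight of $v$ is a nondecreasing or a nonincreasing function of $u_l(z)$. Hence there is a single $t'$ such that all $t$-crossings of $v$ in this half are $t'$-crossings of $z$ in the old table. There are at most $q$ of them.

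Suppose both trees meet $\partial R$. Take $s$ as in (3.2)(c), and put $\theta:=\max\{0,w_v-w_s\}$. In $T^0_v$ the leaf $s$ has gain $w_s$, so the new weight of $v$ is at most $\theta$ throughout the first half. In $T^1_v$ the only child $s$ has gain at most $w_s$, so the new weight of $v$ is at least $\theta$ throughout the second half. A $t$-crossing within the first half therefore requires $t<\theta$, and one within the second half requires $t\ge\theta$.

In all cases at most one half contains $t$-crossings of $v$. The place where the halves meet adds at most one. □

We can now describe the whole procedure. Its input is a graph $G\in\mathcal G$ with weights $w$.

**(3.6) Algorithm.**

(3.6.1) As long as there are two twins, delete one of them. Give the other the sum of the two weights if they are nonadjacent, and the larger weight if they are adjacent. Treat each component of the remaining graph as follows, and add the results.

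(3.6.2) Find a sequence of steps by Lemma (3.3). Start with the table whose only entry is $(0,w)$.

(3.6.3) For each step form the new table. Whenever two consecutive entries have the same weight function, keep only one with the larger constant.

(3.6.4) When $R=\emptyset$, return the largest constant in the table. □

Correctness follows from (3.4). There are at most $n=|V|$ steps, the first table has order $0$, and the deletions in (3.6.3) do not change the numbers of crossings. So all tables have order $n$. After the deletions, every index $l<L$ is a $t$-crossing of some vertex $v$ with $0\le t<w_v$. Since (3.6.1) does not increase the total weight,
$$L\le 1+n\,w(V).$$
The algorithm is therefore pseudo-polynomial. As $\mathcal G$ is hereditary, an optimum stable set is found by deleting vertices as long as this does not lower the optimum value.

For an approximation we round as Ibarra and Kim [8] do for the knapsack problem. If $W>0$ is the largest weight, replace $w_v$ by $\lfloor nw_v/(\varepsilon W)\rfloor$. An optimum stable set for these weights falls short of $\alpha_w(G)$ by at most $\varepsilon W\le\varepsilon\alpha_w(G)$. We have proved the following theorem.

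**(3.7) Theorem.** *For the class $\mathcal G$ the weighted stable set problem has a pseudo-polynomial algorithm and a fully polynomial approximation scheme. In particular, the stable set problem is solvable in polynomial time for $\mathcal G$.* □

## 4. Large weights

We next show that weights growing geometrically along the rows can encode the maximum cut problem. For a single row, whose index we suppress, choose numbers $\lambda_i\in\{3^i,3^i+1\}$ and put
$$w(p_0)=1,\qquad w(a_i)=w(b_i)=w(s_i)=\lambda_i,\qquad w(p_i)=2\lambda_i\qquad(1\le i\le k). \tag{4.1}$$
Fix $I$, root this row of $H_I$ at $p_k$, and write $g_i:=\gamma(p_i)$. If $0<g_{i-1}<\lambda_i$, then (1.3) gives
$$\begin{array}{llll}
\gamma(a_i)=\lambda_i-g_{i-1},\quad&\gamma(s_i)=\lambda_i,&g_i=g_{i-1}&\text{if }i\notin I,\\[2pt]
\gamma(b_i)=\lambda_i-g_{i-1},&\gamma(s_i)=g_{i-1},\quad&g_i=2\lambda_i-g_{i-1}\quad&\text{if }i\in I.
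\end{array} \tag{4.2}$$
It follows that $0<g_i<2\lambda_i\le3^{i+1}$. Since $g_0=1$, induction shows that (4.2) holds for all $i$ and that all gains are positive.

In both lines of (4.2) the three gains add up to $2\lambda_i+\frac12(g_i-g_{i-1})$. So the sum of all gains of the row is $2\sum_i\lambda_i+\frac12(g_k+1)$.

Let $\lambda'_i$ and $g'_i$ belong to the other row of the pair. Rule (1.2) reduces the component formed by the two rows to the edge (2.3), with weights $g_k$ and $g'_k$. Its optimum value is the sum of all gains in both rows minus $\min\{g_k,g_k'\}$, that is,
$$1+2\sum_{i=1}^k(\lambda_i+\lambda_i')+\tfrac12|g_k-g'_k|. \tag{4.3}$$

**(4.4) Theorem.** *With weights in binary, the weighted stable set problem is NP-hard for the graphs $H(k,m)$, and hence for the class $\mathcal G$.*

**Proof.** Finding the largest number of edges in a cut of a simple graph is *NP*-hard; cf. [5]. Let $F$ have vertices $1,\dots,k$ and $m$ edges. Assign to each edge $uv$ of $F$, $u<v$, its own pair of rows of $H(k,m)$. Weight this pair by (4.1), with $\lambda'_i=3^i$ and $\lambda_i=3^i+\delta_i$, where $\delta_i=1$ for $u<i\le v$ and $\delta_i=0$ otherwise.

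Fix $I$ and put $D_i:=\frac12(g_i-g'_i)$. Then $D_0=0$. By (4.2), $D_i=D_{i-1}$ for $i\notin I$, and $D_i=\delta_i-D_{i-1}$ for $i\in I$. So $D_i$ is zero up to $i=u$. It then switches between $0$ and $1$ at each element of $I\cap\{u+1,\dots,v\}$, and afterwards only its sign can change. Thus $|D_k|$ is $1$ if $|I\cap\{u+1,\dots,v\}|$ is odd, and $0$ otherwise.

Partition the vertices $v$ of $F$ according to the parity of $|I\cap\{1,\dots,v\}|$. Every partition into two sets arises in this way, and $|D_k|=1$ exactly if $uv$ is in the cut. By (2.4) and (4.3), $\alpha_w(H(k,m))$ is a known constant plus the size of a maximum cut of $F$. The weights have $O(k)$ digits. □

Theorems (3.7) and (4.4) answer Question (1.1). Passing to $\bar{\mathcal G}$ gives the same separation for the clique problem.

## 5. The fractional stability number

By Theorem (4.4) and Proposition (3.3) of [7], there is no polynomial algorithm for $\alpha^*_w$ on $\bar{\mathcal G}$ unless $P=NP$. We now show that no weights are needed in the input. The large numbers will occur only in the proof, where they expose a face of the stable set polytope.

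Let $H:=H(k,k+1)$, and number its pairs of rows $0,\dots,k$. Let $w$ be given by (4.1) with $\lambda_i=3^i$ in every row. By (4.3), all forests $H_I$ have the same optimum value.

In $H_I$, give the edge from a vertex to its parent the gain of that vertex as its value, and give each edge (2.3) the value $g_k=g'_k$. All values are positive, and the weight of a vertex is the sum of the values of its edges. So the weight of a stable set of $H_I$ is the total value of the edges it meets. It is largest exactly when the set consists of one of the two color classes of each component.

The maximum weight stable sets of $H$ can therefore be described by signs $z_0,\dots,z_k\in\{\pm1\}$ and a sign $\eta_j$ for each row, the two rows of a pair having opposite signs. Here $I=\{i\mid z_{i-1}\ne z_i\}$, and the set contains $p_{ij}$ exactly if $\eta_jz_i=1$. With $\xi_i:=\eta_jz_i$ and $\zeta_i:=z_{i-1}z_i$, its incidence vector in row $j$ is
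$$\begin{aligned}
x(p_i)&=\tfrac12(1+\xi_i),&\qquad x(a_i)&=\tfrac14(1-\xi_{i-1}-\xi_i+\zeta_i),\\
x(s_i)&=\tfrac12(1-\xi_i),& x(b_i)&=\tfrac14(1-\xi_{i-1}+\xi_i-\zeta_i).
\end{aligned} \tag{5.1}$$

Let $Y=(y_{il})$, $0\le i,l\le k$, be a symmetric matrix with ones on the diagonal. Define a vector $x(Y)$ by (5.1), substituting $y_{i-1,i}$ for $\zeta_i$. For $\xi_i$ substitute $y_{ei}$ in the first row of pair $e$, and $-y_{ei}$ in the second.

**(5.2) Lemma.** *The vector $x(Y)$ belongs to $P(H)$ if and only if $Y$ is a convex combination of the matrices $zz^T$, $z\in\{\pm1\}^{k+1}$.*

**Proof.** The map $Y\mapsto x(Y)$ is affine. It sends $zz^T$ to the maximum weight stable set in which the first row of pair $e$ has sign $z_e$. This proves sufficiency.

The functions $1$ and $z_iz_l$, $i<l$, are linearly independent on $\{\pm1\}^{k+1}$. So every $Y$ is an affine combination of matrices $zz^T$, and hence $w^Tx(Y)=\alpha_w(H)$.

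If $x(Y)\in P(H)$, it is consequently the expected incidence vector of a random maximum weight stable set. Let $z$ be a sign vector of this set, and let $\sigma_e$ be the corresponding sign of the first row of pair $e$. The coordinates of the vertices $p_i$ show that $\mathbb E(\sigma_ez_i)=y_{ei}$. Since $y_{ee}=1$, we have $\sigma_e=z_e$ with probability one. Thus $Y=\mathbb E(zz^T)$. □

The polytope in (5.2) is the cut polytope, or equivalently the correlation polytope. Membership problems for correlation polytopes are known to be hard; see Pitowsky [10]. We give a reduction because we need completely specified matrices with polynomially bounded denominators.

**(5.3) Lemma.** *Given a graph $F$ with $n\ge1$ vertices, put $k:=3n+1$ and $N:=9n^2$. One can construct in polynomial time a matrix $Y$ as above, with entries that are multiples of $1/N$ bounded by an absolute constant, such that $x(Y)\in P(H)$ if and only if $F$ is $3$-colorable.*

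**Proof.** Call the $3n$ pairs $(v,c)$ with $v\in V(F)$ and $c\in\{1,2,3\}$ *items*, and number them $1,\dots,k-1$. Two different items *conflict* if they have the same vertex, or adjacent vertices and the same color. Define a symmetric matrix $(q_{il})$, $1\le i,l\le k$, by setting, for items $i\neq l$,
$$Nq_{kk}=3,\qquad Nq_{ik}=1,\qquad Nq_{ii}=3n,\qquad Nq_{il}=\begin{cases}0&\text{if }i,l\text{ conflict},\\1&\text{otherwise.}\end{cases}$$
Put $y_{00}=1$, $y_{0i}=y_{i0}=1-2q_{ii}$, and $y_{il}=1-2q_{ii}-2q_{ll}+4q_{il}$ for $1\le i,l\le k$. Apply Lemma (5.2) and consider the events $E_i=\{z_i\ne z_0\}$. We see that $x(Y)\in P(H)$ if and only if some finite probability space has events $E_1,\dots,E_k$ with $\Pr(E_i\cap E_l)=q_{il}$ for all $i,l$.

Suppose such events exist, and discard points of probability zero. For each vertex of $F$, the events of its three items are disjoint, and each occupies one third of $E_k$. So any point of $E_k$ assigns exactly one color to every vertex. Since conflicting items have disjoint events, this coloring is proper.

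Conversely, let $F$ be $3$-colored. We describe $N$ equally likely points by listing the events containing them. The coloring and its two cyclic shifts give three points, each lying in $E_k$ and in the events of its $n$ items. Every item is used exactly once here. For each nonconflicting pair of items not yet used together, add a point lying in just these two events. Every item has now been used at most $3n$ times. Add points lying in a single event until every item is used exactly $3n$ times. There are at most $(3n)^2=N$ points so far, and the remaining points lie in no event. □

**(5.4) Theorem.** *For the hereditary class $\bar{\mathcal G}$ the following hold.*

(a) *The clique number can be computed in polynomial time.*

(b) *It is NP-hard to decide whether $\alpha^*(G)\le t$, given $G\in\bar{\mathcal G}$ and an integer $t$.*

(c) *There is a fully polynomial approximation scheme for $\alpha^*(G)$.*

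**Proof.** Statement (a) is contained in Theorem (3.7).

For (b) we reduce from $3$-colorability. Take $Y$ from Lemma (5.3). The vector $d:=4Nx(Y)$ has integral entries of absolute value $O(n^2)$. If one of them is negative, then $F$ is not $3$-colorable and we output a fixed negative instance. Otherwise $G:=(\bar H)_d$ belongs to $\bar{\mathcal G}$ and has polynomial size. In a fractional stable set of $G$, all copies of a vertex may be raised to the largest of their values. Hence
$$\alpha^*(G)=\alpha^*_d(\bar H)=\max\{d^Tu\mid u\ge0,\ u^Tx\le1\text{ for all }x\in P(H)\}.$$
The feasible set here is the anti-blocker of $P(H)$, whose own anti-blocker is $P(H)$; cf. [7], Section 2. So $\alpha^*(G)\le4N$ if and only if $x(Y)\in P(H)$, that is, if and only if $F$ is $3$-colorable.

For (c) we use the multiplicative weights method; cf. [11]. Let $G$ have $n$ vertices, and let $0<\varepsilon<\frac13$. By linear programming duality, $\alpha^*=\alpha^*(G)$ is the least value of a fractional clique cover. Therefore $\omega_u(G)\ge u(V)/\alpha^*$ for all $u\ge0$.

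Start with $u=1$ and repeat the following $T=\lceil n^2/\varepsilon^2\rceil$ times. Clear denominators, find by Theorem (3.7) a clique of weight at least $(1-\varepsilon)\omega_u(G)$, and multiply $u$ on this clique by $1-\varepsilon$.

Let $c$ be the least number of chosen cliques containing any one vertex. At the end,
$$(1-\varepsilon)^c\le u(V)\le n\exp\big(-\varepsilon(1-\varepsilon)T/\alpha^*\big).$$
Using $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$ and $\alpha^*\le n$, we obtain
$$c\ge(1-\varepsilon)^2\,T/\alpha^*-(\ln n)/\varepsilon\ge(1-3\varepsilon)\,T/\alpha^*.$$
The chosen cliques, each with multiplier $1/c$, form a fractional clique cover. Thus $\alpha^*\le T/c\le\alpha^*/(1-3\varepsilon)$. □

## 6. The weighted clique cover and coloring problems

Two of the four problems of [7] remain. For these the separation is easier, since a solution may itself contain large numbers. We use repeated doubling, in the manner of the hardness proof of Ganian and Ordyniak [4] for integer programs of bounded treewidth. Let $\mathcal K_c$ be the class of all graphs $G_w$ where $G$ has treewidth at most $c$. It is hereditary and closed under duplication.

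**(6.1) Theorem.** *For every fixed $c$, the weighted clique cover problem for $\mathcal K_c$ has a pseudo-polynomial algorithm, so its cardinality version is polynomially solvable. For some fixed $c$, the weighted problem with weights in binary is NP-hard for $\mathcal K_c$.*

**Proof.** Merging nonadjacent twins and adding their weights preserves $\rho_w$ and leaves a graph of treewidth at most $c$. Find a tree decomposition by [1], and assign each clique to a bag containing it. The usual dynamic program records, for each vertex of the current bag, how often it has been covered so far, up to its weight. A bag contains a bounded number of vertices and cliques, and no clique is needed more than $w(V)$ times. So this program is pseudo-polynomial.

For the hardness we start from the subset sum problem; cf. [5]. It asks whether $\sum_l d_lx_l=D$ has a $0/1$-solution, where the $d_l$ are positive integers and $1\le D<M:=1+\sum_ld_l$.

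Evaluate the left side by a program with three registers, holding $x_l$, a multiple of $x_l$, and the partial sum. The product $d_lx_l$ is obtained by Horner's rule, using doublings and additions of $x_l$. Copy $x_l$ afresh after each use. Introduce a variable and an equation for each addition or copy, and add the equations $x_l+x'_l=1$ and an equation setting the final sum equal to $D$.

Counting $y+y$ as two terms, every equation has at most three terms, with coefficients $\pm1$. Every variable has between one and three occurrences. The system is solvable in nonnegative integers exactly if the subset sum instance is solvable, and all values are then less than $M$. As there are only three registers, the incidence graph of variables and equations has treewidth bounded by an absolute constant.

We modify the system twice. First, for each occurrence of a variable $y$, introduce new variables with $y+y'=M$ and $y'+y''=M$. Replace a positive occurrence by $y''$. For a negative occurrence add $y''+y'''=M$, and replace $-y$ by $y'''-M$. Writing additions and copies with the new variable as the negative term, every equation now says that a sum of $\tau$ distinct variables equals an integer $\beta$ with $0<\beta<\tau M$. The incidence graph has been subdivided and has no cycle of length less than ten.

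Second, add a copy of the whole system in new variables $\bar y$, with right sides $\tau M-\beta$. For each $y$, add the equation $y+\bar y=M$ as many times as is needed to make $y$ and $\bar y$ occur in exactly three equations each. Neither modification affects solvability, and the treewidth remains bounded.

The incidence graph still has no $6$-cycle. Such a cycle would have to use two equations of the last kind. These would meet in a variable on the cycle, and the variables before and after them would then coincide.

Let $G$ have the equations as vertices, two being adjacent if they share a variable, and take the right sides as weights. Replacing each variable in a bag by its three equations shows that $G$ has bounded treewidth. Since there is no $6$-cycle, every triangle of $G$ consists of the three equations of one variable. There is no clique of size four either, because the three triangles through one of its vertices would give a $6$-cycle on the other three.

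Therefore $\rho_w(G)\le w(V)/3$ if and only if some nonnegative integral combination of triangles covers every vertex $v$ exactly $w_v$ times. Such a combination is a solution of the system. □

Taking complements gives the corresponding statement for coloring, with a hereditary class closed under replacing vertices by cliques.

## 7. Conclusions

For each of the four problems solved in [7] for perfect graphs, we have given a hereditary class on which the problem is polynomially solvable with weights in unary and *NP*-hard with weights in binary. Unless $P=NP$, the size of $G_w$ is thus a real obstacle, and a weighted algorithm has to use more about a class than its closure properties.

For stable sets the example can be taken $3$-colorable. In $H(k,m)$, give the sets $A_i\cup S_i$ the first color, the sets $B_i$ the second, and the sets $P_i$ the third. Then recolor one end of each edge (2.3) with the second color. Duplication preserves $3$-colorability.

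The dependence on the weights in Theorem (3.7) is also unlikely to be improved beyond its exponent. The instances of Section 4 have total weight $O(k^23^k)$. An algorithm for $\mathcal G$ with running time $|V|^{O(1)}w(V)^{o(1)}$ would therefore find the size of a maximum cut in graphs with $k$ vertices in time $2^{o(k)}$.

We do not know how close to the perfect graphs such an example can lie. If $\vartheta(G')<\alpha(G')+\frac12$ for all induced subgraphs $G'$ of $G$, where $\vartheta$ is the Lovász number, then rounding $\vartheta$ as in [7] still solves the cardinality problem for $G$. We leave open whether the weighted problem is polynomially solvable for these graphs.

## References

[1] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305–1317.

[2] É. Bonnet and Y. Chang, Max Independent Set remains NP-hard when excluding a planar induced minor (and more), arXiv:2609.11285 (2026).

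[3] É. Bonnet and Y. Chang, QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators, arXiv:2610.16025 (2026).

[4] R. Ganian and S. Ordyniak, The complexity landscape of decompositional parameters for ILP, Artificial Intelligence 257 (2018) 61–71.

[5] M.R. Garey and D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness (Freeman, San Francisco, 1979).

[6] M. Grötschel, L. Lovász and A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, Combinatorica 1 (1981) 169–197.

[7] M. Grötschel, L. Lovász and A. Schrijver, Polynomial algorithms for perfect graphs, Ann. Discrete Math. 21 (1984) 325–356.

[8] O.H. Ibarra and C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[9] C. Lund and M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

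[10] I. Pitowsky, Correlation polytopes: their geometry and complexity, Math. Program. 50 (1991) 395–414.

[11] S.A. Plotkin, D.B. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, Math. Oper. Res. 20 (1995) 257–301.
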